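# Learning Commutative Regular Languages with One Merge per Letter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano Gómez and Álvarez proved that their algorithm CRPNI, given a characteristic sample of a commutative regular language, returns the minimal commutative automaton of that language. This article gives a simpler proof for the same algorithm and the same samples. We first observe that CRPNI changes its machine at most once per letter, by closing a path into a lasso. Convergence then follows by checking that each path is closed at the right place.

## 1 Introduction

By a theorem of Gold [6], positive examples do not suffice to identify the regular languages, even over one letter, where every language is commutative. Cano Gómez and Álvarez [5] therefore studied commutative regular languages with examples of both signs. They adapted the RPNI algorithm of Oncina and García [9] to products of one-letter automata. Their main theorem [5, Proposition 4] states that the resulting algorithm, CRPNI, converges to the minimal commutative automaton of the target. The approach was later extended to partial commutation [4]. Commutative automata had been studied earlier in the mistake-bound and PAC models [1].

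The only convergence proof for CRPNI that we know is the original one. It follows the usual pattern for RPNI: it maintains a kernel and a border for each letter, and argues, separately for states and for transitions, that the growing kernels form a subautomaton of the target. Bohn and Löding [2,3] give a general treatment of such algorithms, in which the hypothesis likewise grows one transition at a time.

For CRPNI there is no need to follow a growing subautomaton. On every sample, the first successful merge for a letter fixes all the states and transitions of that letter's component. So it is enough to locate one merge per letter.

The other ingredients are known. The principle that examples block wrong merges and cannot block correct ones is that of RPNI [9]. The lasso shape of one-letter automata is classical, and Hoffmann [7,8] uses it to describe the minimal commutative automaton by its index and period vectors. Our proof does not depend on any cited result.

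Section 2 defines the automata. Section 3 describes CRPNI, shows that it keeps at most one merge per letter, and proves convergence. Section 4 concludes.

## 2 Preliminaries

### 2.1 Languages and One-Letter Automata

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word, and $|x|_a$ the number of occurrences of $a$ in $x$. For $L\subseteq\Sigma^*$, write $u\sim_L v$ if $uz\in L\Leftrightarrow vz\in L$ for every word $z$. This is a right congruence, and it has finitely many classes when $L$ is regular.

We use two kinds of one-letter automata, both with initial state $0$.

- The *path* $P(N)$ is $0\to1\to\cdots\to N$.
- For $0\le j<k$, the *lasso* $C(j,k)$ is $0\to1\to\cdots\to k-1$ with one more transition, from $k-1$ to $j$.

Given a one-letter automaton $M_a$ for each $a\in\Sigma$, their *product* has tuples as states, and the letter $a$ acts only on the component $M_a$. The state reached by a word depends only on its letter counts.

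### 2.2 Commutative Languages

A language is *commutative* if it is closed under permuting the letters of its words. Fix a commutative regular language $L$.

The *minimal commutative automaton* $\mathcal A_L$ of [5] is the product whose $a$-component has the $\sim_L$-classes $[a^i]$ as states, with initial state $[\lambda]$ and transitions $[a^i]\to[a^{i+1}]$. Its final states are those reached by words of $L$.

Let
$$[a^{m_a}]=[a^{t_a}],\qquad 0\le t_a<m_a,$$
be the first repetition in the sequence $[\lambda],[a],[a^2],\dots$ Writing $i$ for $[a^i]$ when $i<m_a$, the $a$-component of $\mathcal A_L$ is the lasso $C(t_a,m_a)$.

The next fact is from [5], and the argument we give also appears in [8].

**Proposition 1.** *Two words that reach the same state of $\mathcal A_L$ are both in $L$ or both outside $L$. Hence $\mathcal A_L$ accepts $L$.*

*Proof.* If $u$ and $v$ reach the same state, then $a^{|u|_a}\sim_L a^{|v|_a}$ for every $a$. Starting from $u$, take each letter $a$ in turn, move its occurrences to the front, and replace this prefix by $a^{|v|_a}$. Neither operation affects membership in $L$, and the final word is a permutation of $v$. ∎

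## 3 Inference of Commutative Regular Languages

A *sample* $D$ of $L$ consists of finite sets $D_+\subseteq L$ and $D_-\subseteq\Sigma^*\setminus L$ of positive and negative *examples*. Since CRPNI reads its alphabet from the sample, we assume that every letter occurs in some example (see Remark 1).

### 3.1 Description of the Algorithm

Let $N_a$ be the largest value of $|x|_a$ over all examples $x$. The initial machine is the product of the paths $P(N_a)$. To *merge* two states of a component is to identify them, and then to identify successors of identified states until the component is deterministic again. A machine has a *conflict* if a positive and a negative example reach the same state.

The algorithm goes through a list of all *trials* $(a,j,k)$ with $0\le j<k\le N_a$. In [5] the letters alternate, and each state in turn is compared with its predecessors. We use only that, for each letter, $k$ never decreases along the list.

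**Algorithm 1.** CRPNI$(D_+,D_-)$

1. Set $M_a=P(N_a)$ for every $a\in\Sigma$.
2. For each trial $(a,j,k)$ in order, merge the states of $M_a$ that contain $j$ and $k$. If the product now has a conflict, the trial *fails* and the merge is undone.
3. Return the product, with the states reached by $D_+$ as final states.

This is Algorithm 1 of [5], with $i$ standing for the state $a^i$. There the signs of the examples are stored as outputs of a Moore machine, and a merge is abandoned as soon as a conflict appears. The outcome is the same, because further identifications cannot remove a conflict. The state $0$ counts as a predecessor, although the illustrative list in [5] omits it. Otherwise no transition could return to the initial state.

**Proposition 2.** *On every sample:*

1. *Merging the states $j<k$ of a path produces the lasso $C(j,k)$.*
2. *After the first successful trial of a letter, its component never changes.*

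*Proof.* In a path, identifying $j$ with $k$ forces the identification of $j+s$ with $k+s$ for every $s\ge0$ for which both exist. The states below $j$ stay alone, and the others are grouped by their residue modulo $k-j$. The quotient is $C(j,k)$, which is deterministic, so nothing more is forced.

Now let $(a,j,k)$ be the first successful trial of $a$. It leaves only the states $0,\dots,k-1$. Any two of these have already been tried, and their merge gave a conflict. The machine has only gained identifications since then, so the same merge would give a conflict again. ∎

*Example 3.1.* Let $D_+=\{\lambda,b,ab,abb\}$ and $D_-=\{a,aa\}$. For $k=1,2$, the trial $(a,0,k)$ fails because of $\lambda$ and $a^k$, and the trial $(b,0,k)$ fails because of $a$ and $ab^k$. The trials $(a,1,2)$ and $(b,1,2)$ succeed. The output is $C(1,2)\times C(1,2)$ with every state final except $(1,0)$. It accepts the words that contain a $b$ or contain no $a$, which is the language of [5, Fig. 1].

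### 3.2 Convergence of CRPNI

Say that $D$ *separates* $(a,j,k)$ if, for some word $z$, the words $a^jz$ and $a^kz$ are permutations of two examples of opposite signs. A separated trial always fails, since the merge sends these two examples to the same state.

The sample $D$ is *characteristic* if:

- **(C1)** it separates every $(a,j,k)$ with $0\le j<k\le m_a$ and $(j,k)\ne(t_a,m_a)$;
- **(C2)** every final state of $\mathcal A_L$ is reached by a positive example.

Every sample that is characteristic in the sense of [5, Section 3.2] has these properties. The first condition there separates any two distinct states of a component, which gives (C1) for $k<m_a$. The second separates the successor of a state from every state different from that successor. Applied to the state $m_a-1$, it gives (C1) for $k=m_a$. The third condition is (C2).

**Proposition 3 (Main theorem).** *On every characteristic sample of $L$, CRPNI returns $\mathcal A_L$.*

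*Proof.* Call $(a,t_a,m_a)$ the *closing trial* of $a$. It is on the list, that is, $m_a\le N_a$. For $m_a=1$ this holds because $a$ occurs in $D$. For $m_a>1$, condition (C1) separates some $(a,j,m_a)$, so some example has at least $m_a$ occurrences of $a$.

The trials of $a$ before its closing trial have $k\le m_a$, so they fail by (C1). Thus $M_a$ is still a path when its closing trial begins.

Suppose that some closing trial fails, and consider the first one that does. By Proposition 2, each component of the machine it tests is either the initial path or the lasso $C(t_a,m_a)$ of $\mathcal A_L$. A path records the exact count of its letter. Hence two examples that reach the same state of this machine also reach the same state of $\mathcal A_L$, and by Proposition 1 they have the same sign. So there is no conflict, a contradiction.

All closing trials therefore succeed, and by Proposition 2 the output has the same components as $\mathcal A_L$. Its final states are those reached by $D_+$. By $D_+\subseteq L$ and (C2), these are exactly the final states of $\mathcal A_L$. ∎

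**Corollary 4.** *CRPNI identifies the commutative regular languages in the limit from positive and negative examples, and each hypothesis can be computed in polynomial time.*

*Proof.* For each triple in (C1) we have $a^j\not\sim_L a^k$, because $(t_a,m_a)$ is the first repetition. So two suitable examples separate it. Each final state is reached by a word of $L$, by definition. These finitely many words, together with the one-letter words, form a characteristic sample when labelled according to $L$. Every larger sample of $L$ is also characteristic. Thus, on any presentation of all words with their signs, the output is $\mathcal A_L$ from some point on.

If the examples have total length $\ell$, then $\sum_a N_a\le\ell$, so there are at most $\ell^2$ trials. Each is decided by running the examples through the components and comparing the resulting tuples. This gives the components and the list of final states in polynomial time. The explicit product has at most $(\ell+1)^{|\Sigma|}$ states, which is polynomial for a fixed alphabet. ∎

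*Remark 1.* The assumption that every letter occurs loses nothing. If a sample satisfies (C1) and (C2) but omits $a$, the first paragraph of the proof of Proposition 3 shows that $m_a=1$. Then $a$ labels only loops in $\mathcal A_L$, and the same proof yields $\mathcal A_L$ restricted to the alphabet of the sample.

*Remark 2.* Condition (C1) asks for $m_a(m_a+1)/2-1$ separations for the letter $a$, but the proof works with at most $m_a$. It suffices to separate $(a,j,m_a)$ for all $j<m_a$ with $j\ne t_a$, and also $(a,t_a-1,m_a-1)$ if $t_a>0$.

Indeed, the proof that $m_a\le N_a$ is unchanged. Let $(a,j,k)$ precede the closing trial, and put $s=m_a-k$. The merge identifies $j+s$ with $m_a$, so it fails if $j+s\ne t_a$. If $j+s=t_a$, then $s\ge1$, so the merge also identifies $t_a-1$ with $m_a-1$, and again it fails.

## 4 Conclusions

At every stage of CRPNI, each component is either an untouched path or a finished lasso. This fact replaces the kernels, borders and subautomaton invariant of the original proof, together with its separate arguments for states and transitions. The resulting proof covers every characteristic sample of [5] and every interleaving of the letters. It also shows that linearly many separations per letter are enough.
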